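# On Learning a Shared Score from Small Noisy Tasks: Minimax Rates and the Limits of Joint Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $t$ tasks whose regression functions are unknown nondecreasing transformations of one shared score $h^\star\in\mathcal H$. Each task has its own arbitrary input distribution and supplies $n$ noisy examples. General guarantees for such composite models contain a term for the task-specific heads that does not shrink as tasks are added. We show that this term is avoidable for every $n\ge2$, and we determine what replaces it.

Let $\kappa$ denote the complexity of $\mathcal H$. The minimax error of the learned score is $\sqrt{\kappa/(nt)}+n^{-3/4}(\kappa/t)^{1/4}$ for regression. For classification it is $\sqrt{\kappa/(nt)}+n^{-1}(\kappa/t)^{1/4}$, up to a factor $(\log n)^{1/4}$. Joint empirical risk minimization with threshold heads is also consistent for every $n\ge2$, although it overfits every head. Its worst-case second term is $n^{-1/2}(\kappa/t)^{1/4}$, so it is polynomially suboptimal. For regular linear scores it recovers the index at rate $\tilde O((nt)^{-1/3})$.

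## 1 Introduction

Many prediction problems share an ordering of their inputs but not a calibration. Hospitals may agree on which patient is sicker and still have different outcome rates. Annotators may agree on which answer is better and still apply different standards. Such data often consist of many tasks with few labels each.

We model this by taking the regression function of task $j$ to be $f_j\circ h^\star$. The score $h^\star$ is shared, and the head $f_j$ is any nondecreasing function. The usual analysis controls the score and all the heads together. It bounds the error of the learned score by roughly $\sqrt{\kappa/(nt)}+1/\sqrt n$, which is uninformative for small $n$ however many tasks there are. This leaves the following question.

> **How well can a shared score be learned from noisy tasks that are each too small to learn their own head?**

Informally, all our distribution-free answers have the form
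$$\sqrt{\frac{\kappa}{nt}}+\frac1{n^{a}}\Big(\frac{\kappa}{t}\Big)^{1/4},$$
with the following exponents.

| Problem | Procedure | $a$ |
|---|---|---|
| Regression, monotone heads | minimax optimal | $3/4$ |
| Classification, threshold heads | minimax optimal | $1$ |
| Classification, threshold heads | joint empirical risk minimization (ERM) | $1/2$ |

The first term is necessary even when all tasks are identical and the head is known. It dominates the minimax rate until $t\approx\kappa n$ for regression and $t\approx\kappa n^2$ for classification. In those ranges, the $t$ unknown heads cost nothing.

Our contributions are as follows.

- We show that the $\ell_1$ distance between a regression function and the best head on a wrong score is a *linear* functional, whose coefficients do not depend on the true head. This leads to estimators with no error floor.
- We prove matching lower bounds. They hold for linear scores and for learners that may output any function.
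- We give an exact formula for the expected training error of the best threshold. It shows that overfitting the heads never favors a wrong score in expectation, and it yields the worst-case rate of joint ERM.

### 1.1 Related Work

General bounds for shared representations are due to Baxter (2000), Maurer et al. (2016), Tripuraneni, Jordan and Jin (2020), and Watkins et al. (2023). Each pays a head-complexity term that persists as $t\to\infty$. Our error measures are versions of the task-averaged representation difference of Tripuraneni, Jordan and Jin. Li and Yang (2026) obtain rates of the same shared-plus-local form for recalibrating many tasks. For linear heads and isotropic inputs, moment methods already work with few examples per task (Tripuraneni, Jin and Jordan, 2021).

The closest work is Aliakbarpour et al. (2024). They show that a bounded number of *noiseless* examples per task suffices for distribution-free learning with threshold and halfspace heads. Their guarantees for noisy labels need $n$ to grow with the target accuracy. We allow noise but keep the model well specified.

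In statistics, the inconsistency of joint fitting at fixed $n$ is the incidental parameter problem (Neyman and Scott, 1948). Manski (1987) and Abrevaya (2000) avoid it for linear indices by comparing pairs within a task. At $n=2$, joint ERM with thresholds is Manski's estimator. Pairwise ranking bounds (Clémençon et al., 2008), combined with the regret transfer of Narasimhan and Agarwal (2013), lead to a rate of order $(\kappa/(nt))^{1/4}$. Consistency from pairs is therefore not new. What is new, to our knowledge, is the optimal rates and the analysis of joint ERM for all $n$. For single-task monotone index models, see Kakade et al. (2011) and Balabdaoui et al. (2019).

We borrow two ideas from monotonicity testing: counting disjoint violated pairs (Fischer et al., 2002), and splitting $\ell_1$ distance into level sets (Berman et al., 2014). Our estimators are min–max tournaments in the tradition of Yatracos (1985).

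## 2 Preliminaries

**Notation.** The symbols $\lesssim$, $\gtrsim$, $c$ and $C$ involve only universal positive constants unless stated otherwise. We assume the usual measurability of suprema. Let $\omega(x)=x^2/(1+x)$ for $x\ge0$. This function is convex and increasing, and
$$\omega(x)\le\min(x,x^2),\qquad \omega(x)\le y\ \Longrightarrow\ x\le y+\sqrt y. \tag{1}$$

### 2.1 Tasks with a shared score

Task $j\in[t]$ is a distribution $P_j$ on $\mathcal X\times[0,1]$, with $\mu_j(x)=\mathbb E_j[Y\mid X=x]$. We observe $n$ i.i.d. examples from each task, independently across tasks. Let $\mathcal F$ be the nondecreasing maps $\mathbb R\to[0,1]$, and let $\mathcal F_{01}$ be its $\{0,1\}$-valued members.

**Definition 1.** The regression error of a score $h:\mathcal X\to\mathbb R$ on task $j$ is
$$\Delta_j(h)=\inf_{f\in\mathcal F}\mathbb E_j|f(h(X))-\mu_j(X)|.$$
For binary labels, its classification error is
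$$e_j(h)=\inf_{f\in\mathcal F_{01}}P_j\big(f(h(X))\ne Y\big)-P_j\big(\mathbf 1\{\mu_j(X)>\tfrac12\}\ne Y\big).$$
We write $\bar\Delta$ and $\bar e$ for the averages over tasks. The plug-in bound gives $e_j\le2\Delta_j$.

To break ties, each example carries an independent uniform variable $W$. The *$h$-order* sorts a task's examples lexicographically by $(h(X),W)$. A *cut* is one of the $n+1$ gaps in this order. It predicts $0$ below the gap and $1$ above it.

### 2.2 Model complexity

Let $N(\mathcal H)$ be the largest number of distinct weak orders that $\mathcal H$ induces on $2nt$ points. For a confidence level $\delta\in(0,1)$, put
$$\kappa=\log\big(2N(\mathcal H)/\delta\big).$$
Always $N(\mathcal H)\le|\mathcal H|$. If the sets $\{(x,x'):h(x)<h(x')\}$ have VC dimension $d$, Sauer's lemma gives $\log N(\mathcal H)\lesssim d\log(2nt)$. This covers linear scores on $\mathbb R^d$. It also covers ReLU networks with $p$ weights and depth $K$, for which $d\lesssim pK\log p$ (Bartlett et al., 2019).

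## 3 Main Results

We make one assumption throughout.

**Assumption 1.** There are $h^\star\in\mathcal H$ and $f_1,\dots,f_t\in\mathcal F$ with $\mu_j=f_j\circ h^\star$.

The input distributions and noise laws are unknown and may differ across tasks. The heads may be discontinuous.

### 3.1 Learning the score with monotone heads

Fix inputs $x_1,\dots,x_n$. Let $\mathcal K_h\subset\mathbb R^n$ be the cone of vectors $(f(h(x_i)))_i$ with $f:\mathbb R\to\mathbb R$ nondecreasing. Let $D_h(u)=\min_{w\in\mathcal K_h}\|u-w\|_1$.

**Lemma 1 (A witness for all heads).** For any scores $g,h$ there is $\psi(g,h)\in[-1,1]^n$, depending only on the weak orders they induce, such that
$$\langle\psi,w\rangle\le0\quad\text{for all }w\in\mathcal K_h,\qquad \langle\psi,u\rangle=D_h(u)\quad\text{for all }u\in\mathcal K_g .$$

Let $\psi_j(g,h)$ be this vector for the inputs of task $j$, and let $\mathbf y_j$ be its labels. Define
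$$T(g,h)=\sum_{j=1}^t\langle\psi_j(g,h),\mathbf y_j\rangle,\qquad \hat h\in\arg\min_{h\in\mathcal H}\max_{g\in\mathcal H}T(g,h).$$
Given the inputs, $T(h^\star,h)$ is an unbiased estimate of the total in-sample error of the best heads on $h$. No head is fitted to the labels.

**Theorem 1.** For $n\ge2$, with probability at least $1-\delta$,
$$\bar\Delta(\hat h)\lesssim\sqrt{\frac\kappa{nt}}+\frac1{n^{3/4}}\Big(\frac\kappa t\Big)^{1/4}.$$

### 3.2 Learning the score with threshold heads

For classification, it helps to give extra weight to examples near the decision boundary. Mark each example as a *pilot* independently with probability $1/2$. For each $h$ and each task, take the first cut in the $h$-order that minimizes the number of errors on pilots.

For $k\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, consider the $k$ examples on each side of that cut, or all of them on a side that has fewer. Let $J_{jk}(h)$ be the non-pilots among these. Let $\psi_{jk}(g,h)$ be the witness for the inputs in $J_{jk}(h)$, extended by zero. Define
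$$T^{\rm loc}(g,h)=\sum_{j,k}\frac{\langle\psi_{jk}(g,h),\mathbf y_j\rangle}{\sqrt k},\qquad 
\tilde h\in\arg\min_{h\in\mathcal H}\max_{g\in\mathcal H}\Big\{\frac{T(g,h)}{\sqrt n}+\frac{T^{\rm loc}(g,h)}{\sqrt{\log n}}\Big\}.$$
For $n<12$, set $\tilde h=\hat h$ instead.

**Theorem 2.** For binary labels and $n\ge2$, with probability at least $1-\delta$,
$$\bar e(\tilde h)\lesssim\sqrt{\frac\kappa{nt}}+\frac1n\Big(\frac{\kappa\log n}t\Big)^{1/4}.$$

### 3.3 Minimax lower bounds

Let $\mathcal H_d$ consist of the $2^d$ linear scores $h_\sigma(x)=x_0+\sum_{k=1}^d\sigma_kx_k$ on $\mathbb R^{d+1}$, where $\sigma\in\{\pm1\}^d$.

**Theorem 3.** Let $n\ge2$ and $1\le d\le nt$. Consider any learner that outputs a function $h$, not necessarily in $\mathcal H_d$. With suprema over binary-label tasks satisfying Assumption 1 for $\mathcal H_d$,
$$\sup\mathbb E\bar\Delta(h)\gtrsim\sqrt{\frac d{nt}}+\frac1{n^{3/4}}\Big(\frac dt\Big)^{1/4},\qquad 
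\sup\mathbb E\bar e(h)\gtrsim\sqrt{\frac d{nt}}+\frac1n\Big(\frac dt\Big)^{1/4}.$$
For $n=1$, both suprema are at least a positive constant for every $t$.

Thus Theorem 1 is tight up to constants, and Theorem 2 is tight up to $(\log n)^{1/4}$.

### 3.4 Joint empirical risk minimization

For binary labels, let $\hat L_j(h)$ be the fewest errors made on task $j$'s sample by any cut in the $h$-order. Joint ERM returns $h_{\rm erm}\in\arg\min_{h\in\mathcal H}\sum_j\hat L_j(h)$.

The quantity $\hat L_j(h)/n$ can underestimate the best population error by order $n^{-1/2}$, and the amount depends on $h$. Averaging over tasks does not remove this bias. The next result shows that the true score still comes out ahead.

**Theorem 4.** For every $n\ge2$, every task $j$ and every score $h$,
$$\frac1n\,\mathbb E\big[\hat L_j(h)-\hat L_j(h^\star)\big]\gtrsim\min\big\{e_j(h),\ \sqrt n\,e_j(h)^2\big\}.$$

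**Theorem 5.** For $n\ge2$, with probability at least $1-\delta$,
$$\bar e(h_{\rm erm})\lesssim\sqrt{\frac\kappa{nt}}+\frac1{\sqrt n}\Big(\frac\kappa t\Big)^{1/4}.$$
Conversely, for all $n\ge2$ and $t\ge d\ge1$, there are a class of size $2^d$ and tasks satisfying Assumption 1 for which $\mathbb E\bar e(h_{\rm erm})\gtrsim n^{-1/2}(d/t)^{1/4}$.

For $t\ge dn^2$, joint ERM therefore loses a factor of nearly $\sqrt n$ against $\tilde h$.

## 4 Applications

### 4.1 Transferring to a new task

Let $P_0$ be a new task with regression function $\mu_0=f_0\circ h^\star$, where $f_0\in\mathcal F$. Fix a $[0,1]$-valued loss that is $1$-Lipschitz in the prediction. Fit a head in $\mathcal F$ on top of $\hat h$ by ERM on $m$ new examples. Let $\mathcal R$ be its risk minus that of $\mu_0$, averaged over these examples. Write $r_{n,t}$ for the right side of Theorem 1.

**Corollary 1.** For $n\ge2$, each of the following holds with probability at least $1-\delta$.

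1. If $\Delta_0(h)\le\bar\Delta(h)/\nu+\epsilon$ for all $h\in\mathcal H$, then $\mathcal R\lesssim r_{n,t}/\nu+\epsilon+m^{-1/2}$.
2. If $P_0,\dots,P_t$ are drawn i.i.d. from any distribution on tasks sharing $h^\star$, then $\mathbb E_{P_0}\mathcal R\lesssim r_{n,t}+\kappa/t+m^{-1/2}$.

The hypothesis in the first part is the diversity condition of Tripuraneni, Jordan and Jin (2020), written for $\Delta$. In both parts, the terms that come from training vanish as $t\to\infty$ with $n=2$, for any class whose comparisons have finite VC dimension.

### 4.2 Multitask index models

Let $\mathcal H=\{x\mapsto\alpha^\top x:\|\alpha\|=1\}$ on $\mathbb R^d$ with $d\ge2$. Let the true index be $\alpha^\star$, and let labels be binary.

**Assumption 2.** There is $K\ge1$ such that, for each task $j$:

- $X\sim\mathcal N(\mathbf m_j,\Sigma_j)$ with $K^{-1}I\preceq\Sigma_j\preceq KI$;
- $f_j$ is $K$-Lipschitz, and $f_j(s_j)=1/2$ for some $s_j$ with $|s_j-\alpha^{\star\top}\mathbf m_j|\le K$;
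- $f_j'\ge1/K$ almost everywhere on $[s_j-1/K,\,s_j+1/K]$.

**Theorem 6.** Under Assumptions 1 and 2, for all $n\ge2$ and $t\ge1$, with probability at least $1-1/(nt)$,
$$\|\alpha_{\rm erm}-\alpha^\star\|\le C_{K,d}\Big(\frac{\log^2(nt)}{nt}\Big)^{1/3}.$$

Up to logarithms, this is the cube-root rate of zero-one ERM on a single task with $nt$ examples (Kim and Pollard, 1990). It holds however the examples are divided into equal tasks of size at least two.

## 5 Conclusion

With monotone heads, the error of a shared score need not inherit the error of the heads. We determined the minimax trade-off between the number of tasks and their size, and showed that joint ERM is consistent but suboptimal.

The results are statistical, and we do not claim that the minimizations over $\mathcal H$ are efficient. They also use a well-specified, one-dimensional score and heads of known orientation. Relaxing these conditions, and removing the factor $(\log n)^{1/4}$ in Theorem 2, are natural next steps.

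# Appendices

**Notation.** We drop $j$ when discussing one task. If $F$ is the distribution function of $h(X)$, the *rank* of an example is
$$V=F(h(X)-)+W\,[F(h(X))-F(h(X)-)].$$
It is uniform on $[0,1]$ and almost surely induces the $h$-order. For each fixed value of $W$, it is a nondecreasing function of $h(X)$. Expectations of statistics indexed by a score are always taken with the score held fixed.

## A Proofs in Section 3

### A.1 Concentration after minimizing over the heads

**Lemma 2.** Divide the data, including the auxiliary randomness, into $s$ independent units: either the $nt$ examples or the $t$ tasks. Suppose that $F_h$ depends on $h$ only through its weak order on the inputs, and changes by at most $1$ when one unit is replaced. Then, with probability at least $1-\delta$,
$$\sup_{h\in\mathcal H}|F_h-\mathbb EF_h|\lesssim\sqrt{s\kappa}.$$

*Proof.* Let $S'$ be an independent copy of the data $S$. The expected supremum is at most $\mathbb E\sup_h|F_h(S)-F_h(S')|$. For uniform $\tau\in\{\pm1\}^s$, let $S_\tau$ take unit $i$ from $S$ or $S'$ according to $\tau_i$. Then $(S_\tau,S_{-\tau})$ has the law of $(S,S')$.

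Given $S$ and $S'$, the map $\tau\mapsto F_h(S_\tau)-F_h(S_{-\tau})$ is odd and has differences bounded by $2$. It is therefore centered and sub-Gaussian with variance proxy $s$. There are at most $N(\mathcal H)$ such maps, so the expected supremum is at most $\sqrt{2s\log(2N(\mathcal H))}$. McDiarmid's inequality for the supremum completes the proof. ∎

### A.2 Monotone heads

*Proof of Lemma 1.* The cone $\mathcal K_h$ is polyhedral and contains all constant vectors. By duality,
$$D_h(u)=\max\big\{\langle\psi,u\rangle:\ \|\psi\|_\infty\le1,\ \langle\psi,w\rangle\le0\ \text{for all }w\in\mathcal K_h\big\}. \tag{2}$$
In particular, $D_h$ is sublinear and invariant under adding constants. Also $\|u-w\|_1=\int\|\mathbf 1\{u>a\}-\mathbf 1\{w>a\}\|_1\,da$, and $\mathbf 1\{w>a\}\in\mathcal K_h$ whenever $w\in\mathcal K_h$. Hence
$$D_h(u)\ge\int D_h(\mathbf 1\{u>a\})\,da. \tag{3}$$

Let $u_1,\dots,u_m$ be the indicators of the distinct nonempty proper upper level sets of $g$ on the inputs. Put $r=\sum_lu_l$, and let $\psi$ attain (2) at $r$. The nontrivial level-set indicators of $r$ are exactly the $u_l$, so (3) gives
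$$\sum_l\langle\psi,u_l\rangle=D_h(r)\ge\sum_lD_h(u_l).$$
By (2), each term on the left is at most the matching term on the right. So $\langle\psi,u_l\rangle=D_h(u_l)$ for every $l$.

Every $u\in\mathcal K_g$ equals $c_0\mathbf 1+\sum_lc_lu_l$ with $c_l\ge0$ for $l\ge1$, and $\langle\psi,\mathbf 1\rangle=0$. Thus $\langle\psi,u\rangle=\sum_lc_lD_h(u_l)\ge D_h(u)$. The reverse inequality is (2). ∎

Let $\boldsymbol\mu=(\mu(X_i))_{i\le n}$ and $\mathsf D(h)=D_h(\boldsymbol\mu)$. Define
$$p(a,v)=P(\mu(X)>a,\ V\le v),\qquad q(a,v)=P(\mu(X)\le a,\ V>v).$$

**Lemma 3.** Let $n\ge2$. For any measurable choice of ranks $v_a$, writing $p=p(a,v_a)$ and $q=q(a,v_a)$,
$$\mathbb E\mathsf D(h)\ge\frac1{12}\int_0^1\min\{np,\ nq,\ n^2pq\}\,da. \tag{4}$$
Consequently, $\mathbb E\mathsf D(h)\ge\frac1{12}\,\omega(n\Delta(h)/2)$.

*Proof.* Fix $a$ with $pq>0$. Let $N_1$ and $N_2$ count the examples in the events defining $p$ and $q$. A pair with one example from each event costs every member of $\mathcal K_h$ at least $1$ in approximating $\mathbf 1\{\boldsymbol\mu>a\}$. Hence, with $0/0=0$,
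$$D_h(\mathbf 1\{\boldsymbol\mu>a\})\ge\min(N_1,N_2)\ge \frac{N_1N_2}{N_1+N_2}.$$
Conditioning on $N_1+N_2$ shows that the last expression has mean
$$\frac{pq}{(p+q)^2}\,\mathbb E(N_1+N_2-1)_+=\frac{pq}{(p+q)^2}\,\phi(p+q),\qquad \phi(x)=nx-1+(1-x)^n.$$
We have $\phi'(x)\ge n(1-e^{-nx/2})\ge\frac n3\min(1,nx)$, so $\phi(x)\ge\frac16\min(nx,n^2x^2)$. Together with (3), this proves (4).

Now take $v_a=P(\mu\le a)$, for which $p=q$. Let $G$ be the quantile function of $\mu(X)$. Then $\mathbb E|G(V)-\mu(X)|=2\int_0^1p(a,v_a)\,da$. For each fixed $W$, $G(V)$ is a head in $\mathcal F$ applied to $h(X)$. So this quantity is at least $\Delta(h)$. Apply (1) and Jensen's inequality to (4). ∎

*Proof of Theorem 1.* Condition on the inputs. There are at most $N(\mathcal H)^2$ distinct statistics $T(g,h)$. By Hoeffding's inequality, with probability at least $1-\delta/2$, all lie within $\zeta\lesssim\sqrt{nt\kappa}$ of their conditional means. By Lemma 1, the mean of $T(g,h^\star)$ is nonpositive, and the mean of $T(h^\star,h)$ is $\sum_j\mathsf D_j(h)$. Therefore
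$$\sum_j\mathsf D_j(\hat h)\le T(h^\star,\hat h)+\zeta\le\max_gT(g,h^\star)+\zeta\le2\zeta. \tag{5}$$

Clipping to $[0,1]$ shows that $\mathsf D_j(h)=\min_{f\in\mathcal F}\sum_i|f(h(X_i))-\mu_j(X_i)|$. Replacing one example thus changes it by at most $1$. Lemmas 2 and 3 and Jensen's inequality give $\omega(n\bar\Delta(\hat h)/2)\lesssim\sqrt{n\kappa/t}$. Now apply (1). ∎

### A.3 Threshold heads

Let $\mathsf D^{\rm loc}(h)=\sum_kk^{-1/2}D_h(\boldsymbol\mu|_{J_k(h)})$, where each distance is computed on the inputs in $J_k(h)$.

**Lemma 4.** For $n\ge12$ and every $h$, at least one of the following holds:
$$\mathbb E\mathsf D(h)\gtrsim n\,e(h),\qquad\text{or}\qquad \mathbb E\min\{1,\mathsf D^{\rm loc}(h)\}\gtrsim n^2e(h)^2.$$

*Proof.* Assume $e(h)>0$. The rule $\mathbf 1\{V>v\}$ is a mixture of threshold heads. Its excess error is
$$2\int_{1/2}^1p(a,v)\,da+2\int_0^{1/2}q(a,v)\,da\ \ge\ e(h).$$
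By continuity, choose $v$ so that the two integrals have a common value $e_0$. Then $e_0\ge e(h)/4$. We suppose $\mathbb E\mathsf D(h)<ne_0/48$ and prove the second alternative.

*Step 1: little mass is on the wrong side of $v$.* Put $p_0=p(\frac12,v)$ and $q_0=q(\frac12,v)$. For $a>\frac12$ we have $p(a,v)\le p_0$ and $q(a,v)\ge q_0$. If $q_0\ge\max(p_0,1/n)$, then (4) over these levels gives $\mathbb E\mathsf D(h)\ge ne_0/12$, a contradiction. The levels $a<\frac12$ likewise exclude $p_0\ge\max(q_0,1/n)$. So $p_0,q_0<1/n$.

*Step 2: the error comes from inputs near $v$.* Let
$$\gamma_+=\inf\{x\in[0,\tfrac12]:q(\tfrac12+x,v)\ge1/n\},$$
with $\gamma_+=\frac12$ if the set is empty. Then $P(\mu<\frac12+\gamma_+,\ V>v)\le1/n$. Applying (4) to the levels above $\frac12+\gamma_+$ gives
$$\int_{1/2+\gamma_+}^1p(a,v)\,da\le e_0/4.$$
If $v\ge2/n$, then $q(a,v-2/n)\ge2/n-p_0\ge1/n$ for $a>\frac12$. So (4) also gives
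$$\int_{1/2}^1p(a,v-2/n)\,da\le e_0/4,$$
and this is trivial if $v<2/n$. Subtracting both bounds from $e_0$, the event $R_+=\{\mu>\frac12,\ v-2/n<V\le v\}$ satisfies
$$\mathbb E\big[\min(\mu-\tfrac12,\gamma_+)\mathbf 1_{R_+}\big]\ge e_0/2.$$
In particular, $\gamma_+>0$ and $P(R_+)\ge e_0/(2\gamma_+)$.

The mirror argument gives $\gamma_->0$ and $R_-=\{\mu<\frac12,\ v<V\le v+2/n\}$ with the corresponding properties. Put $\gamma=\min(\gamma_+,\gamma_-)$. For two independent examples, with a prime marking the second,
$$\mathbb E\big[(\mu-\mu')\mathbf 1_{R_+}\mathbf 1_{R_-'}\big]\ge\frac{e_0}2\big(P(R_+)+P(R_-)\big)\ge\frac{e_0^2}{4\gamma}. \tag{6}$$

*Step 3: the pilots locate $v$.* Call an example *ordinary* if either $V>v+2/n$ and $\mu\ge\frac12+\gamma$, or $V<v-2/n$ and $\mu\le\frac12-\gamma$. An example is ordinary with probability at least $1-6/n$.

For an ordered pair $(i,i')$, consider the event that example $i$ is in $R_+$, example $i'$ is in $R_-$, neither is a pilot, and all other examples are ordinary. These $n(n-1)$ events are disjoint. On each of them, the pair is adjacent in the $h$-order.

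Condition on such an event and on all inputs and ranks. Move the cut away from the pair in either direction. The pilot error count then has independent increments in $[-1,1]$ with means at least $\gamma$. If $Z_r$ is the sum of the first $r$ increments, Hoeffding's lemma shows that $\exp(-\gamma Z_r+r\gamma^2/2)$ is a supermartingale. For $k_0=\lceil3/\gamma^2\rceil$, it follows that
$$P(Z_r\le0\text{ for some }r\ge k_0)\le e^{-k_0\gamma^2/2}<\tfrac14.$$
So, with probability at least $1/2$, fewer than $k_0$ examples separate the chosen cut from the pair. Some window with $k\le2(k_0+2)$ then contains the pair, and $\min\{1,\mathsf D^{\rm loc}(h)\}\gtrsim\gamma(\mu(X_i)-\mu(X_{i'}))$. Summing over pairs and using (6),
$$\mathbb E\min\{1,\mathsf D^{\rm loc}(h)\}\gtrsim n(n-1)(1-6/n)^{n-2}\,\gamma\cdot\frac{e_0^2}{\gamma}\gtrsim n^2e_0^2.\qquad∎$$

*Proof of Theorem 2.* For $n<12$, use Theorem 1 and $e_j\le2\Delta_j$.

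Otherwise, condition on the inputs, the auxiliary randomness and the pilot labels. Then $T^{\rm loc}(g,h)$ is linear in the remaining labels. The $r$-th example from the chosen cut has a coefficient of size at most $\sum_{k\ge r}k^{-1/2}\lesssim r^{-1/2}$, where the sum is over powers of two. The squared coefficients therefore sum to $O(t\log n)$. By Hoeffding's inequality, all the statistics $T^{\rm loc}(g,h)$ lie within $O(\sqrt{t\kappa\log n})$ of their conditional means.

Combine this with the earlier deviation bound for $T$. The argument for (5) gives
$$\sum_j\Big[\frac{\mathsf D_j(\tilde h)}{\sqrt n}+\frac{\mathsf D_j^{\rm loc}(\tilde h)}{\sqrt{\log n}}\Big]\lesssim\sqrt{t\kappa}.$$
Apply Lemma 2 to $\sum_j\mathsf D_j$ with examples as units, and to $\sum_j\min\{1,\mathsf D_j^{\rm loc}\}$ with tasks as units. Partition the tasks into $\mathcal J_1$ and $\mathcal J_2$ according to which alternative of Lemma 4 holds at $\tilde h$. Then
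$$\sum_{j\in\mathcal J_1}e_j(\tilde h)\lesssim\sqrt{t\kappa/n},\qquad \sum_{j\in\mathcal J_2}e_j(\tilde h)^2\lesssim n^{-2}\sqrt{t\kappa\log n}.$$
Cauchy–Schwarz for the second sum proves the theorem. ∎

### A.4 Minimax lower bounds

*Proof of Theorem 3.* Draw $\sigma$ uniformly. We use the Bretagnolle–Huber inequality: a test between two laws with Kullback–Leibler (KL) divergence at most $C$ has average error at least $e^{-C}/4$.

Say that $h$ *misorders* two points if it fails to give the point with the larger mean a strictly larger score. Suppose that both points have mass $w$ and their means differ by $2\gamma$. Misordering them costs every monotone head at least $2\gamma w$ in $\Delta$. If the means are $\frac12\pm\gamma$, it costs the same in $e$. Let $\mathbf e_0,\dots,\mathbf e_d$ be the standard basis.

*The first term.* Let every task be uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, with mean $\frac12+\gamma h_\sigma(x)$, where $\gamma=\frac14\sqrt{d/(nt)}$. Flipping $\sigma_k$ changes the law of the data by KL divergence $O(nt\gamma^2/d)=O(1)$. Each pair $\pm\mathbf e_k$ is therefore misordered with constant probability. Both expected errors are $\gtrsim\gamma$.

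*The second term.* Set $B=n$ for regression and $B=1$ for classification. We must prove a bound of order $(Bd/t)^{1/4}/n$. If $t<Bd$, the first term already does this. Otherwise put
$$\theta=\tfrac12(Bd/t)^{1/4},\qquad \gamma=\frac1{4B},\qquad L=\lceil\theta^{-4}\rceil.$$
Assign each task a coordinate $k\in[d]$, using each coordinate at most $2t/d$ times.

A task has $B$ blocks, each of mass $1/n$. Any remaining mass sits at the origin with mean $1/4$. Block $b\in[B]$ has level $a_b=\frac14+(2b-1)\gamma$ and candidate points
$$z_l=b\,\mathbf e_0+\frac l{4L}\mathbf e_k,\qquad 0\le l\le L.$$
Independently for every block of every task, draw $l$ uniformly from $[L]$ and call $z_{l-1},z_l$ *active*. Then toss a fair coin to choose the type of the block.

- In a *decoy* block, each active point has conditional probability $1/4$ and mean $a_b$.
- In a *signal* block, each active point has conditional probability $\theta/2$. The means of $z_l$ and $z_{l-1}$ are $a_b+\sigma_k\gamma$ and $a_b-\sigma_k\gamma$.

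The rest of the block's mass sits at $(b-\frac12)\mathbf e_0$ with mean $a_b-\gamma$. All means lie in $[\frac14,\frac34]$ and are nondecreasing in $h_\sigma$ on the support. So Assumption 1 holds.

Condition on which block each example falls in. This assignment does not depend on $\sigma$, and given it the blocks are independent. For a block with $r$ examples, let $P^0$ be the law of its data as a decoy. Let $P^\pm$ be its law as a signal block with $\sigma_k=\pm1$. All three laws are averaged over $l$. Bounding KL by $\chi^2$,
$$\mathrm{KL}\Big(\frac{P^0+P^+}2\,\Big\|\,\frac{P^0+P^-}2\Big)\le\frac12\sum\frac{(P^+-P^-)^2}{P^0}.$$

An input sequence with $s$ active draws is at most $(2\theta)^s2^r$ times as likely under $P^\pm$ as under $P^0$. Given the inputs, let $\pi^\pm$ and $\pi^0$ be the label laws. Each $\pi^\pm$ is a mixture of product laws, so $\chi^2(\pi^\pm\|\pi^0)\le(1+6\gamma^2)^r-1$. Hence $\sum(\pi^+-\pi^-)^2/\pi^0\le C^r\gamma^2$. There are three cases.

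1. Both active points appear. Then $s\ge2$, and these sequences contribute at most $C^r\theta^4\gamma^2$.
2. No active point appears, or exactly one distinct active point appears and it is neither $z_0$ nor $z_L$. Such a point is equally likely to be either member of the pair. So $\pi^+=\pi^-$, and the contribution is zero.
3. The remaining sequences have $P^0$-probability at most $2/L$. They contribute at most $C^r\gamma^2/L$.

Since $r\sim\mathrm{Bin}(n,1/n)$, we have $\mathbb EC^r\le e^C$. Each block thus contributes $O(\theta^4\gamma^2)$. All blocks with coordinate $k$ together contribute $O((t/d)B\theta^4\gamma^2)=O(1)$.

Now fix one block. Condition also on its being a signal block, on its $l$, and on the other coordinates of $\sigma$. Its own KL contribution becomes $O(\theta\gamma^2)$, so the total is still $O(1)$. The order that $h$ gives its active pair is a test for $\sigma_k$. That pair is therefore misordered with constant probability, at a cost of $\gamma\theta/n$. Summing over blocks gives expected error $\gtrsim B\gamma\theta/n=\theta/(4n)$ per task, as required.

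*The case $n=1$.* Use one signal block with $\theta=1$ and $\gamma=1/4$. Only $z_0$ and $z_L$ carry information, so the two laws of the data are within total variation $2t/L$. Take $L=4t$. ∎

### A.5 Joint empirical risk minimization

Put $\xi=2Y-1$ and $A_h(v)=\mathbb E[\xi\,\mathbf 1\{V>v\}]$. The rule $\mathbf 1\{V>v\}$ has error $P(Y=1)-A_h(v)$. Write $A_\star=A_{h^\star}$ and $a_\star=\max A_\star$. Then $e(h)=a_\star-\max A_h$.

Assumption 1 makes $A_\star$ concave. Also $A_h\le A_\star$, because an upper rank set of $h^\star$ maximizes $\mathbb E[\xi\mathbf 1_E]$ among events $E$ in $(X,W)$ of a given probability. Equality holds at $v=0$ and $v=1$.

Any $1$-Lipschitz curve $A$ on $[0,1]$ with $A(1)=0$ defines a law of $(V,\xi)$, with $V$ uniform and $\mathbb E[\xi\mid V=v]=-A'(v)$. For a sample from this law, let $S(v)=\sum_i\xi_i\mathbf 1\{V_i>v\}$. Define

- $\Gamma(A)=\mathbb E\max_vS(v)$, for a sample of size $n$;
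- $Q_A(v)=P(v\text{ maximizes }S)$, for a sample of size $n-2$.

Then $\mathbb E[\hat L(h)-\hat L(h^\star)]=\Gamma(A_\star)-\Gamma(A_h)$. The next lemma is a differentiation formula of Margulis–Russo type.

**Lemma 5.** Let $\sigma_-$ and $\sigma_+$ be the infimum and supremum of the maximizers of $S$ for a sample of size $n-1$. For every interval $I\subset(0,1)$,
$$P(\sigma_-\in I)+P(\sigma_+\in I)=(n-1)\int_IQ_A(v)\,dv. \tag{7}$$
If $A^0(0)=A^1(0)$ and $A^\lambda=(1-\lambda)A^0+\lambda A^1$, then
$$\Gamma(A^1)-\Gamma(A^0)=\binom n2\int_0^1\!\!\int_0^1(A^1-A^0)(v)\,Q_{A^\lambda}(v)\,dv\,d\lambda. \tag{8}$$

*Proof.* The process $S$ is integer-valued. So $\sigma_-=v\in(0,1)$ exactly when an example at $v$ has label $-1$ and $v$ is a maximizer for the other $n-2$ examples. The same holds for $\sigma_+$ with label $+1$. Adding the two probabilities gives (7).

The density of one example under $A^\lambda$ is $\frac12(1-\xi\,(A^\lambda)'(v))$. Differentiating the product of $n$ such densities gives
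$$\frac d{d\lambda}\Gamma(A^\lambda)=-\frac n2\int_0^1(A^1-A^0)'(v)\,\mathbb E[M_v^+-M_v^-]\,dv.$$
Here $M_v^\pm$ is the maximum after adding the example $(v,\pm1)$ to a sample of size $n-1$.

Let $S_<$ and $S_>$ be that sample's maxima to the left and right of $v$. Then $M_v^\pm=\max(S_<\pm1,S_>)$. For $v\in(0,1)$ we get, almost surely,
$$M_v^+-M_v^-=\mathbf 1\{S_<\ge S_>\}+\mathbf 1\{S_<>S_>\}=\mathbf 1\{\sigma_-<v\}+\mathbf 1\{\sigma_+<v\}.$$
Integrate by parts and use (7). The boundary terms vanish because $A^1-A^0$ is zero at both ends. ∎

Since $Q\ge0$, (8) already shows that $h^\star$ minimizes the expected training error. To quantify the gap, we bound $Q$ from below.

**Lemma 6.** Let $A$ be concave with maximizer $v_\star$. Suppose $0<v_1<v_\star<v_2<1$ and $A(v_\star)-A(v_i)\ge\epsilon>0$ for $i=1,2$. Then
$$(n-1)\int_{v_1}^{v_2}Q_A(v)\,dv\gtrsim\min(1,\sqrt n\,\epsilon).$$

*Proof.* Put $\ell_i=|v_i-v_\star|$, $\gamma_i=\epsilon/\ell_i\le1$ and $\beta_i=\max(\gamma_i,n^{-1/2})$. By symmetry, assume $\ell_2\ge\ell_1$. Take a sample of size $n-1$ and condition on its ranks. Let $N_i$ count the examples between $v_\star$ and $v_i$.

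As $v$ moves away from $v_\star$, the process $S$ makes independent $\pm1$ steps. By concavity, each step is downward with probability at least $1/2$. Beyond $v_i$, this probability is at least $(1+\gamma_i)/2$. Comparison with simple random walks gives two facts.

- The first $N_i$ steps sum to at most $-\sqrt{N_i}/2$ with probability at least $c$, by the Paley–Zygmund inequality.
- For an integer $x\ge1$, the walk beyond $v_i$ never rises by $x$ with probability at least $c\min(1,x\beta_i)$. The gambler's ruin formula gives the bound with $\gamma_i$, and the reflection principle gives the bound with $n^{-1/2}$.

Consider the event that $S\le S(v_\star)$ on $[0,v_1]$ and $S<S(v_\star)$ on $[v_2,1]$. It implies $\sigma_+\in[v_1,v_2]$. By the two facts, its conditional probability is at least
$$c\,\min\big(1,\beta_1\sqrt{N_1+1}\big)\,\min\big(1,\beta_2\sqrt{N_2}\big). \tag{9}$$

Suppose $n\ell_2\ge1$. Then, with constant probability, both $N_2\gtrsim n\ell_2$ and $N_1+1\gtrsim n\ell_1$. If $n\ell_1$ exceeds a large constant, this follows from Chebyshev's inequality. Otherwise the second condition is automatic, and Paley–Zygmund gives the first. Since $\beta_i^2\,n\ell_i\ge\gamma_in^{-1/2}\,n\ell_i=\sqrt n\,\epsilon$, the mean of (9) is $\gtrsim\min(1,\sqrt n\,\epsilon)$.

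If $n\ell_2<1$, then $P(N_2\ge1)\gtrsim n\ell_2$. The mean of (9) is then $\gtrsim n\ell_2\cdot n^{-1/2}\gamma_2=\sqrt n\,\epsilon$. In both cases, (7) completes the proof. ∎

**Lemma 7.** Let $I_\epsilon=\{v:A_\star(v)\ge a_\star-\epsilon\}$. Suppose that $0<b\le\epsilon\le a_\star-\max\{A_\star(0),A_\star(1)\}$, and that $A_\star-A_h\ge b$ on $I_\epsilon$. Then
$$\Gamma(A_\star)-\Gamma(A_h)\gtrsim nb\min(1,\sqrt n\,\epsilon).$$

*Proof.* Define $\tilde A=A_\star-\frac b{2\epsilon}(A_\star-a_\star+\epsilon)_+$. This is a concave increasing function of $A_\star$, with slopes in $[\frac12,1]$. So $\tilde A$ is concave and $1$-Lipschitz. It has the same endpoint values as $A_\star$, and $A_h\le\tilde A$. By (8), $\Gamma(A_h)\le\Gamma(\tilde A)$.

On $I_{\epsilon/2}$ we have $A_\star-\tilde A\ge b/4$. Every convex combination of $\tilde A$ and $A_\star$ is concave, and it falls by at least $\epsilon/4$ from its maximum to either end of $I_{\epsilon/2}$. Apply (8) and Lemma 6. ∎

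*Proof of Theorem 4.* If $e(h)=0$, use (8). Otherwise apply Lemma 7 with $b=\epsilon=e(h)/2$. Its hypotheses hold because $A_h\le a_\star-e(h)$ everywhere and $A_h=A_\star$ at the endpoints. ∎

*Proof of Theorem 5.* For the upper bound, apply Lemma 2 to $\sum_j\hat L_j(h)$ with examples as units. At $h=h_{\rm erm}$, it gives
$$\sum_j\big(\mathbb E\hat L_j(h)-\mathbb E\hat L_j(h^\star)\big)\lesssim\sqrt{nt\kappa}.$$
By Theorem 4 and Jensen's inequality, $\omega(\sqrt n\,\bar e(h_{\rm erm}))\lesssim\sqrt{\kappa/t}$. Apply (1).

For the lower bound, first consider one task. Let $X$ be uniform on $[0,1]$, let $h^\star(x)=x$, and let $\mathbb E[\xi\mid X=x]=\gamma\,\mathrm{sign}(x-\frac12)$ with $\gamma=1/(2\sqrt n)$. For $\theta\le1/4$, let $h$ reflect each of the intervals $[0,\frac14]$ and $[\frac12-\theta,\frac12+\theta]$ about its midpoint, and fix all other points. Then
$$(A_\star-A_h)(v)=2\gamma\big(\theta-|v-\tfrac12|\big)_+,\qquad e(h)=\gamma\theta.$$
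We show that $Z=\hat L(h)-\hat L(h^\star)$ has a small mean and a large variance.

*The mean.* Consider $N<n$ independent $\pm1$ steps with means at most $\gamma$. By comparison with the i.i.d. walk and the ballot theorem, the partial sums stay nonnegative with probability at most $2(\gamma+(N+1)^{-1/2})\le3(N+1)^{-1/2}$. Apply this on both sides of $v\in[\frac14,\frac34]$. Cauchy–Schwarz and the bound $\mathbb E(1+\mathrm{Bin}(n-2,v))^{-1}\le1/((n-1)v)$ give $Q_A(v)\lesssim1/n$ for every interpolant $A$ of $A_h$ and $A_\star$. By (8),
$$0\le\mathbb EZ\lesssim\sqrt n\,\theta^2.$$

*The variance.* In the $h^\star$-order, put $w(v)=(S(v)-S(0))/\sqrt n$. This process does not depend on $\theta$, and it converges weakly to Brownian motion plus a Lipschitz drift. For large $n$, the event
$$w(\tfrac18)>4,\qquad w>-1\text{ on }[0,\tfrac14],\qquad |w|<1\text{ on }[\tfrac14,1]$$
therefore has probability at least $c$. Reflecting an interval $[a,b]$ replaces $w(v)$ there by $w(a)+w(b)-w(a+b-v)$. On this event the reflected path stays below $3$, so $Z\ge\sqrt n$.

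For each of the finitely many remaining $n\ge2$, consider the event that all inputs lie in $[0,\frac14]$ and only the largest has label $1$. It has positive probability, independent of $\theta$, and gives $Z=1$. Thus $\mathbb EZ^2\gtrsim n$ for all $n\ge2$, and $\operatorname{Var}Z\gtrsim n$ once $\theta$ is below a small constant. Bounded differences give $\mathbb E(Z-\mathbb EZ)^4\lesssim n^2$.

*Many tasks.* Let $\bar Z$ be the centered sum of $s$ independent copies of $Z$. Its variance is of order $sn$, and its fourth moment is $O(s^2n^2)$. Hölder's inequality gives $\mathbb E\bar Z_-=\frac12\mathbb E|\bar Z|\gtrsim\sqrt{sn}$. By Paley–Zygmund, $\bar Z\le-c\sqrt{sn}$ with constant probability. If $\theta\le c's^{-1/4}$ for a small enough $c'$, the uncentered sum is then negative, and ERM prefers $h$.

Finally, divide the tasks into $d$ nearly equal groups on disjoint copies of $[0,1]$. Let the class choose $h^\star$ or $h$ separately on each copy. Take $\theta=c''(d/t)^{1/4}$. ERM errs on each group with constant probability, so $\mathbb E\bar e(h_{\rm erm})\gtrsim\gamma\theta$. ∎

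## B Proofs in Section 4

### B.1 Transferring to a new task

*Proof of Corollary 1.* Every $f\in\mathcal F$ equals $\int_0^1\mathbf 1\{f>a\}\,da$, a mixture of thresholds. So $\mathcal F\circ\hat h$ has Rademacher complexity $O(m^{-1/2})$. Symmetrization and contraction give $\mathcal R\le\Delta_0(\hat h)+O(m^{-1/2})$. The first part now follows from Theorem 1.

For the second part we use the relative deviation bound of Haussler (1992). Suppose that a $[0,1]$-valued class has at most $N$ value vectors on any $2t$ points. Then, on $t$ i.i.d. points and with probability at least $1-\delta$, every mean is at most twice its empirical mean plus $O(\log(2N/\delta)/t)$.

Apply this to $\mathsf D_j(h)/n$, treating a task together with its sample as one point. By (5), Lemma 3 and Jensen's inequality,
$$\omega\big(n\,\mathbb E_{P_0}\Delta_0(\hat h)/2\big)\lesssim\sqrt{n\kappa/t}+n\kappa/t.$$
Then (1) gives $\mathbb E_{P_0}\Delta_0(\hat h)\lesssim r_{n,t}+\kappa/t$. ∎

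### B.2 Multitask index models

Here constants may depend on $K$ and $d$. Put $\Lambda=\log(nt)$. We may assume that $nt$ is large, since otherwise the theorem is trivial.

We use a standard consequence of symmetrization and Talagrand's inequality (Boucheron et al., 2013, Chapters 12–13). Consider a class of sums $\sum_ig_i$ over independent units, with $|g_i|\le B$ and $\sum_i\mathbb Eg_i^2\le\varsigma^2$. Suppose that it has at most $N$ value vectors on any sample. Then, with probability at least $1-\delta$,
$$\sup\Big|\sum_i(g_i-\mathbb Eg_i)\Big|\lesssim\varsigma\sqrt{\log(2N/\delta)}+B\log(2N/\delta). \tag{10}$$
We always take $\delta=(nt)^{-4}$.

*Proof of Theorem 6.* Write $\theta=\|\alpha-\alpha^\star\|$ and $Z_j(\alpha)=\hat L_j(\alpha)-\hat L_j(\alpha^\star)$. In one task, the standardized indices are $U$ and $U'=U\cos\vartheta+G\sin\vartheta$. Here $U$ and $G$ are independent standard normals, and $\vartheta\in[0,\pi]$ is comparable to $\theta$. Let $\Phi$ and $\varphi$ be the normal distribution function and density, and let $\eta(u)=\mathbb E[\xi\mid U=u]$.

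*Step 1: the mean.* Let $E_u=\{U>u\}\triangle\{U'>u\}$, so that $P(E_u)\lesssim\theta$. The two half-spaces have equal mass. Hence
$$(A_\star-A_\alpha)(\Phi(u))=\mathbb E\big[|\eta(U)-\eta(u)|\mathbf 1_{E_u}\big].$$
Since $\mathbb E[|U-u|\mathbf 1_{E_u}]=(1-\cos\vartheta)\varphi(u)$ and $\eta$ is Lipschitz, this is $O(\theta^2)$ for all $u$.

For $u$ within a small constant of the zero of $\eta$, it is also $\gtrsim\theta^2$. Indeed, $\eta(U)-\eta(u)\gtrsim\vartheta$ on the event $\{U>u+c\vartheta,\ U'<u\}$, and that event has probability $\gtrsim\vartheta$. For $\vartheta\le\pi/2$, this follows by restricting to $U\le u+2c\vartheta$ and $G\le-C$. For larger $\vartheta$, it follows from the negative correlation of $U$ and $U'$.

Lemma 7, with $\epsilon$ a small constant and $b=c\theta^2$, now gives the first bound below. The second follows from $e=a_\star-\max A_\alpha$.
$$\mathbb EZ_j(\alpha)\gtrsim n\theta^2,\qquad e_j(\alpha)\gtrsim\theta^2. \tag{11}$$

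*Step 2: the first absolute moment.* Rotate the index from angle $0$ to $\vartheta$. Almost surely, the order changes by one adjacent transposition at a time. A transposition changes $\hat L_j$ by at most $1$, and only if its rank is a maximizer for the other $n-2$ examples.

A given pair ties at an angle that is uniform on $[0,\pi)$. Given that angle, the common value is $\mathcal N(0,\frac12)$, because the midpoint of the pair is independent of its difference. The rank of the tie therefore has density at most $\sqrt2$. By (7), $\int_0^1Q_A\le2/(n-1)$ for every $A$. Hence
$$\mathbb E|Z_j(\alpha)|\le\binom n2\frac\vartheta\pi\cdot\frac{2\sqrt2}{n-1}\lesssim n\theta. \tag{12}$$

*Step 3: many tasks.* Suppose $t\ge C_0\Lambda$ for a large constant $C_0$. Work on one of the $O(\Lambda)$ dyadic shells of $\theta\ge(nt)^{-1/3}$.

We have $|Z_j(\alpha)|\le\sup_v|S_{\alpha^\star}(v)-S_\alpha(v)|$. Apply (10) within task $j$, with examples as units, and use Step 1. With probability at least $1-(nt)^{-4}$, throughout the shell,
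$$|Z_j(\alpha)|\le B:=C\big(n\theta^2+\sqrt{n\theta\Lambda}+\Lambda\big).$$
Let $\tilde Z_j$ be $Z_j$ clipped to $[-B,B]$. Since $|Z_j|\le n$, the first bound in (11) also holds for $\tilde Z_j$. Moreover,
$$\mathbb E\tilde Z_j^2\lesssim n^2\theta^4+n\theta\Lambda.$$
When $n\theta\ge\Lambda$, this follows from $\tilde Z_j^2\le B^2$. Otherwise $B\lesssim\Lambda$, and it follows from (12).

Now apply (10) with tasks as units. If the shell contains $\alpha_{\rm erm}$, then $\sum_j\tilde Z_j(\alpha_{\rm erm})\le0$, so
$$tn\theta^2\lesssim(\sqrt{t\Lambda}+\Lambda)\,n\theta^2+\Lambda\sqrt{tn\theta}+\Lambda^2.$$
For large $C_0$, the first term on the right is absorbed into the left. Thus $\theta\lesssim(\Lambda^2/(nt))^{1/3}$. A union bound over tasks and shells gives the stated probability.

*Step 4: few tasks.* Suppose $t<C_0\Lambda$. The joint class of an index and $t$ thresholds has at most $e^{C\Lambda^2}$ labelings of the sample, and it contains the Bayes rules. Let $\mathcal E$ be the task-averaged excess error of one of its members.

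Assumption 2 gives $P(|\eta(U)|\le x)\lesssim x$. So the member disagrees with the Bayes rules with average probability $O(\sqrt{\mathcal E})$. Apply (10), with examples as units, on dyadic shells of $\mathcal E$. The empirical minimizer satisfies
$$nt\,\mathcal E\lesssim\Lambda\sqrt{nt\sqrt{\mathcal E}}+\Lambda^2,$$
so $\mathcal E\lesssim(\Lambda^2/(nt))^{2/3}$. By (11), $\theta^2\lesssim\bar e(\alpha_{\rm erm})\le\mathcal E$, which completes the proof. ∎
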